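# The significance at which sophistication becomes a sumtest

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sophistication of an $n$-bit string $x$ at significance $f$ is the least complexity of a computable probability distribution that gives $x$ a two-part code of length at most $K(x)+f(n)$. Let $f$ be computable. Let $h$ be computable, nondecreasing and unbounded, with $h(k)<k$ for $k>0$ and $h(k)\leqslant k-4\log k$ for large $k$, and let $h^*(n)$ be the number of iterations of $h$ that take $n$ to $0$. It is shown that, up to additive constants, $h$ of the sophistication is a sumtest for the universal semimeasure if and only if $f(n)\geqslant\log h^*(n)$. The same condition decides whether it is bounded by $m$-sophistication, by Busy Beaver depth, by Halting information, or by the complexity of a minimal typical model. At constant significance $c$, the universal probability that a string longer than $n$ has sophistication above $n$ tends to $1$. The last $n$ at which this probability is below $1/2$ is the Busy Beaver function relative to the Halting problem, taken at $c\pm O(\log c)$.

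## Introduction

A sufficient statistic of a string $x$ is a model that gives a nearly shortest two-part description of $x$. The permitted excess length is the *significance*, and the least complexity of such a model is the *sophistication* of $x$ [8,9]. The main equivalence theorems of algorithmic statistics allow a significance $O(\log n)$, with $n$ the length of $x$ [11]. Three questions arise when the significance is smaller.

- *Is high sophistication rare?* Bauwens [3] proved that $m$-sophistication and coarse sophistication are, within logarithmic terms, sumtests for the universal semimeasure $m$. He suggested, without proof, that sophistication itself is not.
- *Is sophistication Halting information?* Sophistication and Busy Beaver depth agree within $O(\log n)$ in both value and significance [2]. At constant significance, sophistication can exceed every fixed power of the depth [4, Proposition 5.1], [2, Theorem 5].
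- *Does a simple typical model give a simple sufficient statistic?* Vereshchagin and Vitányi [12] proved that it does, again within $O(\log n)$.

*Overview and results.* The three questions turn out to have one answer, which is exact within an additive constant. Measure sophistication on a computable scale $h$ as in the abstract, and let the significance $f$ be computable. Theorem 2 states that each of the three properties holds on the scale $h$ precisely when

$$f(n)\geqslant\log h^*(n)-O(1).$$

Some instances, with $0<\gamma<1$ rational, are:

| scale $h(k)$ | necessary and sufficient significance |
|---|---|
| $k-4\log k$ | $\log n-\log\log n$ |
| $k-k^\gamma$ | $(1-\gamma)\log n$ |
| $\gamma k$ | $\log\log n$ |
| $k^\gamma$ | $\log\log\log n$ |
| $\log k$ | $\log\log^* n$ |

At constant significance no computable scale works, which proves the suggestion of [3]. Theorem 2 holds for distributions, for computable semimeasures, and for prefix-free functions with decidable domain.

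For distributions, Theorem 3 describes constant significance more closely. Almost all strings longer than $n$, weighted by $m$, have sophistication above $n$, and the point at which this sets in is located. As a consequence, sophistication can be as large as the Busy Beaver function of $m$-sophistication, where a gap of every fixed polynomial order was known. The upper bounds use a formula for sophistication with constant precision (Theorem 1).

*Related work.* The obstacle to constant significance is that a sufficient statistic reveals its own complexity. This was identified in [4]; see also [8] and [12, Section VI]. In [4] the obstacle is avoided by conditioning on that complexity, which changes the notion of sufficiency. Theorem 1 adapts this idea to the unchanged notion. Models made from blocks of an enumeration go back to [8,12]. The lower bound in Theorem 2 uses an idea of Gács [6], presented as a game in [1]: many small weights force an opponent to pay separately on every scale.

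Vovk [13] recently estimated the universal measure of objects without a simple *typical* model. They are abundant for finite sets, and rare for distributions, the latter being a form of results of Epstein and Levin. In [14] he obtains constant deficiency for most objects when the model complexity is a prescribed computable function of $K(x)$. The abundance proved here concerns *sufficient* statistics and holds for distributions.

*Definitions and notation.* The notation follows [3]; for background see [7,10]. Strings are identified with natural numbers, and $l(x)\leqslant x$ is the length of $x$. Pairs are coded by a computable bijection with $\langle x,y\rangle\geqslant\max\{x,y\}$. Logarithms are binary, and $\log k$ is read as $0$ when the integer $k$ is $0$. The relations $\leqslant^+$ and $\leqslant^*$ are inequalities up to an additive and a multiplicative constant. Also $\min\emptyset=\infty$ and $\max\emptyset=0$.

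Fix an optimal prefix-free machine $\Phi$. The *stage* $\tau(p)$ of a halting program $p$ is the maximum of $1$, $l(p)$, $\Phi(p)$ and its running time. The programs of stage at most $t$ form a finite set that is computable from $t$. Let $K_t(x)$ be the least length of such a program for $x$, and let

$$m(x)=\sum_{\Phi(p)=x}2^{-l(p)},\qquad \Omega_t=\sum_{\tau(p)\leqslant t}2^{-l(p)},\qquad \Omega=\lim_t\Omega_t,$$

$$t_k=\min\{t:\Omega-\Omega_t\leqslant2^{-k}\},\qquad BB(k)=\max\{\tau(p):l(p)\leqslant k\}.$$

A function $d$ is a *sumtest* for $m$ if $\sum_xm(x)2^{d(x)}\leqslant1$. With $H$ the Halting problem, let $I(x;H)=K(x)-K^H(x)$ and $BB^H(k)=\max\{z:K^H(z)\leqslant k\}$.

A *distribution* is a semimeasure of total mass $1$. A program for a computable semimeasure $P$ is a $p$ such that $\Phi(p)$ is an index of an algorithm that approximates $P$ to any requested precision. The least length of such a program is $K(P)$. A distribution is *explicit* if it has finite support and rational values. In that case $K^{\mathrm{ex}}(P)\geqslant^+K(P)$ denotes the complexity of its table.

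*Kolmogorov complexity and its properties.* The coding theorem $m(x)=^*2^{-K(x)}$, its conditional form, and the additivity $K(x,y)=^+K(x)+K(y|x,K(x))$ are used freely. By the definitions,

$$K(t)\leqslant k\ \Longrightarrow\ t\leqslant BB(k),\qquad\text{and}\qquad K(BB(k))\leqslant^+k.\tag{1}$$

A number $k$ can be specified by its difference from the length of a shortest program for $z$. Hence

$$K(z)\leqslant^+k\ \Longrightarrow\ K(z,k)\leqslant^+k.\tag{2}$$

The first $j$ bits of $\Omega$ have complexity at most $j+\frac32\log j+O(1)$ and compute an upper bound for $t_j$. Hence, for $k\geqslant1$,

$$t_j\leqslant BB\big(j+\tfrac32\log j+O(1)\big),\qquad \Omega-\Omega_{BB(k)}\leqslant^*k^{3/2}2^{-k}.\tag{3}$$

From a finite list of true inequalities $K(z)\leqslant u_z$ one can compute a stage $t$ at which all the inequalities $K_t(z)\leqslant u_z$ hold. Such a stage is said to be found *by waiting*.

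## 1 Sophistication and Busy Beaver time

**Definition 1.** *Let $f:\omega\to\omega$. A computable distribution $P$ is $f$-sufficient for $x$ if*

$$K(P)-\log P(x)\leqslant K(x)+f(l(x)).$$

*The sophistication $k^{\mathrm{soph}}_f(x)$ is the least $K(P)$ of such a $P$. Using explicit distributions and $K^{\mathrm{ex}}$ defines $k_f^{\mathrm{ex}}(x)$.*

**Definition 2.** *For $c\in\omega$, the $m$-sophistication and the Busy Beaver depth of $x$ are*

$$k_c(x)=\min\{k:K_{t_k}(x)\leqslant K(x)+c\},\qquad k^{\mathrm{bb}}_c(x)=\min\{k:K_{BB(k)}(x)\leqslant K(x)+c\}.$$

*A computable distribution $P$ is $c$-typical for $x$ if $-\log P(x)\leqslant K(x|p)+c$ for some shortest program $p$ of $P$. The least $K(P)$ of such a $P$ is $k_c^{\mathrm{typ}}(x)$.*

Note that $k_c^{\mathrm{bb}}(x)\leqslant K(x)$. All upper bounds on sophistication come from the next lemma.

**Lemma 1.** *If $K_{BB(k)}(x,k)\leqslant L<\infty$, then some explicit distribution $P$ satisfies*

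$$K^{\mathrm{ex}}(P)\leqslant^+\min\{k,L\},\qquad-\log P(x)\leqslant\max\{L-k,0\}.$$

*In particular $K^{\mathrm{ex}}(P)-\log P(x)\leqslant^+L$.*

*Proof.* By (1) and (2), there is a constant $a\geqslant1$ with $K(BB(k)+1,k)\leqslant k+a$ for all $k$.

For each $k$, list the programs $q$ with an output of the form $\langle y,k\rangle$ by increasing stage. Give them consecutive half-open intervals of length $2^{-l(q)}$ on a half-line, and label each interval with its $y$. Cut this half-line into cells of length $2^{-k-a}$. A cell is *complete* if the intervals cover it. A complete cell defines an explicit distribution: $P(y)$ is the fraction of the cell that is labelled $y$. The complete cells for all $k$ can be enumerated, and their total length is at most $1$. The coding theorem therefore gives $K^{\mathrm{ex}}(P)\leqslant^+k$.

A shortest program for $\langle BB(k)+1,k\rangle$ has stage above $BB(k)$, and its interval is at least as long as a cell. So every cell that meets an interval of stage at most $BB(k)$ is complete.

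If $L\leqslant k+a$, the point mass at $x$ satisfies the claim. Otherwise, some interval of stage at most $BB(k)$ with label $x$ contains a segment of length $2^{-L}$. One cell contains at least half of this segment, and for this cell $P(x)\geqslant2^{k+a-L-1}\geqslant2^{k-L}$. □

**Lemma 2.** *From $c$ and a program $p$ for a computable distribution $P$ one can compute a finite set $S(p,c)$ and, for $y\in S(p,c)$, positive rationals $Q(y)$ with $P(y)/2\leqslant Q(y)\leqslant P(y)$, such that the following holds. If $p$ is a shortest program that witnesses that $P$ is $c$-sufficient or $c$-typical for $x$, then $x\in S(p,c)$.*

The proof is in the appendix. The two lemmas show that sophistication is a depth: that of $x$ paired with the depth itself.

**Theorem 1.** *Let $\sigma_c(x)=\min\{k:K_{BB(k)}(x,k)\leqslant K(x)+c\}$. There is a constant $e$ such that for all $c$ and $x$*

$$k^{\mathrm{ex}}_{c+e}(x)\leqslant\sigma_c(x)+e,\qquad\sigma_{c+e}(x)\leqslant k^{\mathrm{ex}}_c(x)+e.$$

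*The same holds for $k^{\mathrm{soph}}$, with $e$ depending on $c$.*

*Proof.* The first inequality follows from Lemma 1.

For the second, let $P$ witness $k_c^{\mathrm{ex}}(x)=j$, and let $k=j+a$ for a constant $a$. Every $y$ in the support of $P$ satisfies

$$K(y,k)\leqslant j-\log P(y)+2\log a+O(1),$$

with $O(1)$ independent of $a$. Given $a$ and a shortest program for the table of $P$, waiting finds a stage $t$ at which these inequalities hold. Then $K(t)\leqslant j+2\log a+O(1)\leqslant k$ for large $a$, so $t\leqslant BB(k)$. Taking $y=x$ proves the inequality.

By Lemma 2, a computable $c$-sufficient distribution can be replaced by the normalization of $Q$. This is explicit, and the replacement costs a constant that depends on $c$. □

The next two lemmas collect what is needed about the other measures. Estimates of this kind appear in [3,4,13] and [7, Section 3.3.2].

**Lemma 3.** *Let $E_k=\{x:K_{BB(k)}(x,k)>K(x,k)\}$. For some constant $c$ and all $k\geqslant1$:*

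$$m\{k_0(x)>k\}\leqslant^*2^{-k},\qquad m\{I(x;H)>k\}\leqslant^*2^{-k},\qquad m\{k_0^{\mathrm{bb}}(x)>k\}\leqslant^*k^{3/2}2^{-k},$$

$$m(E_k)\leqslant^*k^32^{-k},\qquad m\{k_c^{\mathrm{typ}}(x)>k\}\leqslant^*k^32^{-k}.$$

*Proof.* The sum of $2^{-K(z)}$ over all $z$ with $K_t(z)>K(z)$ is at most $\Omega-\Omega_t$. Together with (3), this gives the first and third bound. It also gives the fourth, since $m(x)\leqslant^*k^{3/2}2^{-K(x,k)}$. The second bound follows from

$$\sum_xm(x)2^{I(x;H)}\leqslant^*\sum_x2^{-K^H(x)}\leqslant1.\tag{4}$$

For $x\notin E_k$, apply Lemma 1 with $L=K(x,k)$, and let $p$ be a shortest program for the resulting $P$. Then $K(p)\leqslant^+l(p)\leqslant^+k$, so by (2)

$$L\leqslant^+K(p,k)+K(x|p)\leqslant^+k+K(x|p).$$

Hence $-\log P(x)\leqslant^+K(x|p)$, and $k_c^{\mathrm{typ}}(x)\leqslant^+k$ for a constant $c$. The last bound follows from the fourth. □

**Lemma 4.** *Let $\varphi(k)=k-3\log k$. Then*

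$$\varphi(k_c^{\mathrm{bb}}(x))\leqslant^+k_c(x),\qquad\varphi(k_0^{\mathrm{bb}}(x))\leqslant^+I(x;H).$$

*For every $c$ there is a $c'$ such that $k_{c'}^{\mathrm{bb}}(x)\leqslant k_c^{\mathrm{typ}}(x)+c'$ for all $x$.*

The proof is in the appendix.

## 2 Sophistication and sumtests

**Definition 3.** *A scale is a computable, nondecreasing, unbounded function $h:\omega\to\omega$ such that $h(k)<k$ for all $k\geqslant1$, and $h(k)\leqslant k-4\log k$ for all large $k$. Put $h(\infty)=\infty$. With $h^{(r)}$ the $r$-th iterate of $h$, let*

$$h^*(n)=\min\{r:h^{(r)}(n)=0\}.$$

**Theorem 2.** *For a scale $h$ and a computable $f:\omega\to\omega$, the following are equivalent.*

1. *$f(n)\geqslant^+\log h^*(n)$.*
2. *For some $e$, the function $h(k^{\mathrm{soph}}_{f+e}(x))-e$ is a sumtest for $m$.*
3. *For some $e$: $h(k^{\mathrm{soph}}_{f+e}(x))\leqslant^+I(x;H)$.*
4. *For every $c$ there is an $e$ with $h(k^{\mathrm{soph}}_{f+e}(x))\leqslant^+k_c(x)$.*
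5. *For every $c$ there is an $e$ with $h(k^{\mathrm{soph}}_{f+e}(x))\leqslant^+k^{\mathrm{bb}}_c(x)$.*
6. *For every $c$ there is an $e$ with $h(k^{\mathrm{soph}}_{f+e}(x))\leqslant^+k^{\mathrm{typ}}_c(x)$.*

*The implicit constants may depend on $f,h,c$, but not on $n$ or $x$.*

Informally, a sufficient statistic has to pay for naming its own complexity. To approximate every complexity up to $n$ on the scale $h$, about $h^*(n)$ values are needed, and naming one of them takes $\log h^*(n)$ bits.

Let $b_r=\max\{k:h^*(k)\leqslant r\}$. This sequence is computable, $b_0=0$, and

$$k\leqslant b_{r+1}\iff h(k)\leqslant b_r.\tag{5}$$

It is strictly increasing, because $h(b_r+1)\leqslant b_r$. Let

$$J_R=\{b_r+s\lfloor\log b_r\rfloor:\ 0\leqslant r\leqslant R,\ 0\leqslant s\leqslant4\}.$$

**Lemma 5.** *For every large $d$ there is a $j\in J_{h^*(d)}$ with $j\geqslant d$ and $h(j)\leqslant\varphi(d)$.*

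*Proof.* Let $h^*(d)=r+1$, so that $b_r<d\leqslant b_{r+1}$. If $b_r\leqslant\varphi(d)$, take $j=b_{r+1}$ and use (5).

Otherwise $b_r>d-3\log d$, and $4\lfloor\log b_r\rfloor\geqslant3\log d$ for large $d$. So one of the five numbers $j=b_r+s\lfloor\log b_r\rfloor$ lies in $[d,d+\log d]$. For this $j$ one has $h(j)\leqslant j-4\log j\leqslant\varphi(d)$. □

**Proposition 1.** *Let $h$ be a scale and $g(n)=\lceil\log h^*(n)\rceil$. There is an $e$ such that for all $c$ and $x$*

$$h\big(k^{\mathrm{soph}}_{g+c+e}(x)\big)\leqslant\varphi\big(k_c^{\mathrm{bb}}(x)\big)+e.$$

*Proof.* Let $a$ be a large constant; the $O(1)$ terms below do not depend on it. Let $n=l(x)$, $D=k_c^{\mathrm{bb}}(x)$ and $d=D+2a$. Finitely many $x$ can be handled by point masses, so assume that $n$ is large compared with $a$.

Then $d\leqslant K(x)+2a\leqslant n+4\log n$. This implies $h(d)\leqslant n$, and so $h^*(d)\leqslant h^*(n)+1$. By Lemma 5 there is a $j\in J_{h^*(n)+1}$ with $j\geqslant d$ and $h(j)\leqslant\varphi(d)$. Put $k=j-a\geqslant D+a$.

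Let $t=BB(D)$. For every string $y$, the set $J_{h^*(l(y))+1}$ is computable from $y$ and has $O(2^{g(l(y))})$ elements. Each of its elements $j'\geqslant a$ therefore satisfies

$$K(y,j'-a)\leqslant K_t(y)+g(l(y))+2\log a+O(1).$$

Only finitely many $y$ have $K_t(y)<\infty$. From $t$ and $a$, waiting finds a stage $t'$ at which all these inequalities hold. For large $a$,

$$K(t')\leqslant D+2\log a+O(1)\leqslant k,$$

so $t'\leqslant BB(k)$. Taking $y=x$ and $j'=j$ gives

$$K_{BB(k)}(x,k)\leqslant K(x)+c+g(n)+2\log a+O(1).$$

Lemma 1 now gives a $(g+c+e)$-sufficient $P$, for a suitable $e$, with $K(P)\leqslant k+O(1)\leqslant j$. Finally $h(K(P))\leqslant h(j)\leqslant\varphi(d)\leqslant\varphi(D)+2a$. □

The converse needs only a tail bound. Strings of one length are produced one at a time, each outside all models found so far. The tail bound forces new models to appear at $h^*(n)$ different rates, and one program can do the work of only a bounded number of rates.

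**Proposition 2.** *Let $h$ be a scale and $f:\omega\to\omega$ computable. If*

$$m\{x:k_f^{\mathrm{soph}}(x)>k\}\leqslant^*2^{-h(k)},$$

*then $f(n)\geqslant^+\log h^*(n)$.*

*Proof.* Let $j_r=b_r+1$. By (5), $h(j_{r+1})\geqslant j_r$. So for some constant $C$ and all $r$

$$m\{x:k_f^{\mathrm{soph}}(x)>j_{r+1}\}\leqslant C2^{-j_r}.\tag{6}$$

Suppose that $h^*(n)2^{-f(n)}$ is unbounded. Given a large $i$, compute an $n$ such that $R=h^*(n)$ and $F=f(n)$ satisfy

$$R\geqslant2^{F+3i}.\tag{7}$$

Since $R\leqslant n$, one has $F+3i\leqslant\log n$. Put

$$L=n-\lceil\log n\rceil,\qquad W=2^{L+F+i+1},\qquad w_r=2^{L+2i-j_r}.$$

*The sets $A_p$.* Suppose $p$ is a program for a computable semimeasure $P$. By approximating $P$, one computes a set $A_p$ of $n$-bit strings that contains all those with $P(x)\geqslant2^{l(p)+1}/W$, and only strings with $P(x)\geqslant2^{l(p)}/W$. Then

$$|A_p|\leqslant W2^{-l(p)}.\tag{8}$$

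Run this procedure on all halting programs $p$ in parallel. A set $A_p$ is *found* when its procedure ends with a set that obeys (8). By Kraft's inequality, all found sets together contain at most $W$ strings. Note that $W+2^L<2^n$.

*The construction.* There are $2^L$ rounds. In round $s$, let $x_s$ be the first $n$-bit string that has not been chosen before and lies in no set found so far. Then continue the search for sets until the following holds for every $r\leqslant R$:

> at most $w_r$ of the strings $x_1,\dots,x_s$ lie outside all found sets $A_p$ with $l(p)\leqslant j_{r+1}$.

*Every round ends.* Each chosen string is computed from $i$ and the $L$-bit number of its round. So, for large $i$,

$$K(x_s)\leqslant L+i,\qquad m(x_s)\geqslant2^{-L-i}.$$

If $P$ is $f$-sufficient for $x_s$ and $p$ is a shortest program of $P$, then $P(x_s)\geqslant2^{l(p)-L-i-F}$, so $x_s\in A_p$. If some round never ended, then for some $r$ more than $w_r$ chosen strings would have sophistication above $j_{r+1}$. Their measure would exceed $w_r2^{-L-i}=2^{i-j_r}$. This contradicts (6) for large $i$.

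*The cost of one rate.* Let $2i\leqslant r\leqslant R-2$. Then $j_r\geqslant2i+1$. Also $h^*(h(n))=R-1$, so $j_r\leqslant j_{R-2}\leqslant h(n)\leqslant L$. Hence $2w_r$ is an integer that divides $2^L$.

Split the rounds into windows of $2w_r$ consecutive rounds. At the end of a window, at least $w_r$ of its strings lie in found sets $A_p$ with $l(p)\leqslant j_{r+1}$. By the choice of the strings, these sets were found during that window. A set is found in at most one window, and it contains at most $\min\{W2^{-l(p)},2w_r\}$ strings of that window. Summing over the windows gives

$$2^{L-1}\leqslant\sum_{l(p)\leqslant j_{r+1}}\min\{W2^{-l(p)},2w_r\}\leqslant2^{L+F+2i+1}\sum_{l(p)\leqslant j_{r+1}}\min\{2^{-l(p)},2^{-j_r}\},\tag{9}$$

where $p$ ranges over halting programs.

*The cost of all rates.* For a fixed $p$,

$$\sum_{r:\ j_{r+1}\geqslant l(p)}\min\{2^{-l(p)},2^{-j_r}\}\leqslant3\cdot2^{-l(p)}.$$

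Indeed, at most one term has $j_r<l(p)$, and the others are bounded by a geometric series. Summing (9) over $r$ and applying Kraft's inequality gives

$$R-2i-1\leqslant12\cdot2^{F+2i}.$$

For large $i$ this contradicts (7). □

*Proof of Theorem 2.* Assume 1. Proposition 1 gives 5, and together with Lemma 4 it gives 3, 4 and 6. By (4), condition 3 implies 2.

Assume 2. Markov's inequality gives $m\{k^{\mathrm{soph}}_{f+e}(x)>k\}\leqslant^*2^{-h(k)}$, and Proposition 2 gives 1.

Assume one of 3–6. By Lemma 3, for some $e$ and all large $k$,

$$m\{k^{\mathrm{soph}}_{f+e}(x)>k\}\leqslant^*h(k)^32^{-h(k)}\leqslant2^{-h(h(k))}.$$

The function $h\circ h$ is a scale with $(h\circ h)^*=\lceil h^*/2\rceil$. Proposition 2 for this scale gives 1. □

*Other classes of models.* Theorem 2 remains true if sophistication is defined with explicit distributions, with computable semimeasures, or with prefix-free functions $G$ with decidable domain. In the last case, the two-part code of $x=G(d)$ has length $K(G)+l(d)$.

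To see this, note that Proposition 1 produces an explicit distribution. It converts to each of these classes at constant cost, for functions by Shannon–Fano coding, and $a$ absorbs this cost. The proof of Proposition 2 already covers semimeasures and tables. For a function, let $A_p$ consist of the $n$-bit values $G(d)$ with $l(d)\leqslant L+F+i-l(p)$.

Each function in the table of the introduction becomes a scale after rounding down and setting finitely many values to $0$. Counting iterations gives the table, and in particular the following.

**Corollary 1.** *Let $f$ be computable. After a suitable constant is added to $f$:*

- *sophistication is a sumtest within logarithmic terms if and only if $f(n)\geqslant^+\log n-\log\log n$;*
- *sophistication has an exponentially decreasing tail under $m$ if and only if $f(n)\geqslant^+\log\log n$;*
- *sophistication has finite expectation under $m$ if and only if $f(n)\geqslant^+\log\log^*n$.*

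*For constant $c$, no computable, nondecreasing, unbounded function of $k_c^{\mathrm{soph}}$ is a sumtest for $m$.*

For the last claim, add a constant to make the function nonnegative and take its minimum with a scale. The result is a scale $h$, and $h^*$ is unbounded.

## 3 Sophistication at constant significance

In this section the models are computable distributions. The proportion of long strings that have a simple sufficient statistic is

$$\pi_c(n)=\frac{m\{x:l(x)>n,\ k_c^{\mathrm{soph}}(x)\leqslant n\}}{m\{x:l(x)>n\}}.$$

**Theorem 3.** *There is a constant $e$ with the following properties.*

*(a) For all $c,s\in\omega$ and all $n\geqslant BB^H\big(c+s+e\log(c+s+2)\big)$, one has $\pi_c(n)\leqslant2^{-s}$.*

*(b) For every large $c$ there is an $n\geqslant BB^H(c-e)$ with $\pi_c(n)\geqslant1-2^{-n/2}$.*

Thus $\pi_c(n)\to0$ for every $c$. For large $c$, the last $n$ with $\pi_c(n)>1/2$ lies between $BB^H(c-O(1))$ and $BB^H(c+O(\log c))$.

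Part (a) rests on an estimate for short programs that halt late. Let

$$\Lambda(n)=\sum\{2^{-l(q)}:l(q)\leqslant2n,\ \tau(q)>n\},$$

where $q$ ranges over halting programs.

**Lemma 6.** *There is a constant $e$ such that $\Lambda(n)\leqslant2^{-u}(\Omega-\Omega_n)$ for all integers $u\geqslant2$ and $n\geqslant BB^H(u+e\log u)$.*

The proof is in the appendix.

*Proof of Theorem 3.* (a) Giving the weight $2^{-l(q)}$ of each halting program to the string $0^{\tau(q)}$ defines a lower semicomputable semimeasure. Hence

$$m\{x:l(x)>n\}\geqslant^*\Omega-\Omega_n.\tag{10}$$

Let $\nu(p,c)$ be the largest length of a string in the set $S(p,c)$ of Lemma 2. Suppose that $P$ is $c$-sufficient for $x$, that $p$ is a shortest program of $P$, and that $l(p)\leqslant n<l(x)$. Then $\nu(p,c)>n$ and $m(x)\leqslant^*2^{c-l(p)}P(x)$. Summing over $x$, the numerator of $\pi_c(n)$ is at most a constant times

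$$2^c\sum\{2^{-l(p)}:l(p)\leqslant n<\nu(p,c)\},$$

where $p$ ranges over programs of distributions.

Assign to each such $p$ a shortest program $q$ for $\langle p,\nu(p,c)\rangle$. This assignment is injective, $\tau(q)>n$, and $l(q)\leqslant^+l(p)+2\log(c+2)$. For large $e$ and $n$ in the stated range, $l(q)\leqslant2n$. With (10) this gives

$$\pi_c(n)\leqslant^*(c+2)^2\,2^c\,\frac{\Lambda(n)}{\Omega-\Omega_n}.$$

Apply Lemma 6 with $u=c+s+\lceil2\log(c+2)\rceil+O(1)$.

(b) Let $q$ be a program of length at most $c-e$ that computes $z=BB^H(c-e)$ with oracle $H$. Let $n$ be the maximum of $z$, the running time of $q$, and the steps at which its positively answered queries appear in a fixed enumeration of $H$.

Let $l(x)>n$. Running $q$ with the part of $H$ enumerated in $l(x)$ steps reproduces this computation, and so determines $n$. Hence $K(n|x)\leqslant^+c-e$. For $k=n-a$, with $a$ a constant, it follows that

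$$K(x,k)\leqslant^+K(x)+c-e.$$

Choose first $a$ and then $e$ large enough. For $x\notin E_k$, Lemma 1 gives $k_c^{\mathrm{soph}}(x)\leqslant n$. By Lemma 3, $m(E_k)\leqslant^*n^32^{-n}$, while $m\{l(x)>n\}\geqslant^*n^{-2}$. So $1-\pi_c(n)\leqslant^*n^52^{-n}$, and $n$ is large when $c$ is large. □

**Corollary 2.** *For every large $c$,*

$$\lim_{n\to\infty}\frac{m\{x:k_c^{\mathrm{soph}}(x)>n\}}{m\{x:l(x)>n\}}=1.$$

*Proof.* By Theorem 3(a), only the strings with $l(x)\leqslant n<k_c^{\mathrm{soph}}(x)$ remain to be estimated. For large $c$, point masses show that $k_c^{\mathrm{soph}}(x)\leqslant K(x)+a$ for a constant $a$. So, for large $n$, these strings satisfy $n-a<K(x)\leqslant2(n-a)$. Their measure is $O(\Lambda(n-a))$, which is $o(\Omega-\Omega_{n-a})$ by Lemma 6. The argument for (10), with the strings $0^{\tau(q)+a}$, gives $\Omega-\Omega_{n-a}\leqslant^*m\{l(x)>n\}$. □

The tail $m\{l(x)>n\}$ decreases more slowly than every computable function that tends monotonically to $0$ [13, Lemma 2]. For typical models at a large constant significance, the corresponding tail is $O(n^32^{-n})$ by Lemma 3.

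**Corollary 3.** *There is a constant $e$ such that, for every $c$ and all large $j$, at least half of the $m$-weight of the strings longer than $BB(j)$ lies on strings with*

$$k_0(x)\leqslant j+e,\qquad I(x;H)\leqslant j+e,\qquad k_c^{\mathrm{soph}}(x)>BB(j).$$

*Proof.* By (1), the strings longer than $BB(j)$ have measure $\geqslant^*2^{-j}$. By Lemma 3, for large $e$ the first two conditions exclude at most a quarter of this measure. By Theorem 3(a), the third excludes a fraction that tends to $0$. □

This gap is optimal up to a logarithmic term in the argument of $BB$. Indeed, for large $c$ one has $k_c^{\mathrm{soph}}(x)\leqslant^+K(x)\leqslant t_{k_0(x)}$, and (3) applies.

Unlike Theorem 2, Theorem 3(a) does not extend to computable semimeasures. Consider the computable semimeasure that gives weight $2^{-l(q)}$ to $x_q=0^{\tau(q)}1q$. Among the programs with $\tau(q)>n$, those with $K(x_q)<l(q)$ have weight at most $\frac12m\{l(x)>n\}\leqslant\frac12(\Omega-\Omega_n)$. This semimeasure is $O(1)$-sufficient for the remaining $x_q$, which carry a constant fraction of the measure of the long strings.

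## Appendix: Proofs of the remaining lemmas

*Proof of Lemma 2.* Let $i=2c+a$ for a constant $a$. Approximate $P$ until a finite set $S$ is found on which $P$ is verified to be positive and $P(S)>1-2^{-i}$. This search ends because $P$ has total mass $1$. Further approximation gives the values $Q(y)$.

The restriction of $2^iP$ to the complement of $S$ is a semimeasure that is computable from $p$ and $i$. So for $x\notin S$

$$K(x|p)\leqslant^+-\log P(x)-i+K(i).$$

Sufficiency and typicality each imply $-\log P(x)\leqslant^+K(x|p)+c$. For sufficiency, use $K(x)\leqslant^+l(p)+K(x|p)$. So $x\notin S$ would give $i-K(i)\leqslant^+c$. Since $K(i)\leqslant^+i/2$, this is false for large $a$. □

*Proof of Lemma 4.* The first inequality follows from (3).

For the second, the function $2^{-K(x)+\varphi(k_0^{\mathrm{bb}}(x))}$ is computable from $H$. By Lemma 3 its sum is $O(\sum_{k\geqslant1}k^{-3/2})$, which is finite. Apply the coding theorem relative to $H$.

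The last claim is a form of Bennett's slow growth law [5]. From here on, constants may depend on $c$. Let $P$, with shortest program $p$, witness $k_c^{\mathrm{typ}}(x)$. Minimality of $p$ gives $K(p)=^+l(p)$, so by additivity

$$K(x,p)=^+l(p)+K(x|p).$$

Every $y\in S(p,c)$ satisfies $K(y,p)\leqslant^+l(p)-\log Q(y)$. From $p$, waiting finds a stage $t$ at which these inequalities hold. Since $x\in S(p,c)$ and $P$ is typical for $x$,

$$K_t(x,p)\leqslant^+K(x,p).\tag{11}$$

Let $M_s(y)$ be the total weight of the programs of stage at most $s$ whose output has the form $\langle y,\cdot\rangle$. Suppose that $M_t(x)\leqslant2^{-K(x)-j}$ for some $j\in\omega$.

Given $x$, $K(x)$ and $j$, enumerate the programs with outputs $\langle x,z\rangle$ stage by stage, as long as their total weight stays at most $2^{-K(x)-j}$. Multiplying the weights by $2^{K(x)+j}$ gives a lower semicomputable semimeasure in $z$, which includes all stages up to $t$. Therefore

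$$K(p|x,K(x))\leqslant^+K_t(x,p)-K(x)-j+K(j).$$

By additivity and (11), $j\leqslant^+K(j)$, so $j$ is bounded. This shows that $M_t(x)\geqslant^*2^{-K(x)}$.

The coding theorem gives $K(y)\leqslant^+-\log M_t(y)$ for the finitely many $y$ with $M_t(y)>0$. Waiting for these inequalities gives a stage $t'$, computed from $p$, with $K_{t'}(x)\leqslant^+K(x)$. By (1), $t'\leqslant BB(l(p)+O(1))$. □

*Proof of Lemma 6.* Two standard facts are used [7,10]. The number $\Omega$ is Martin-Löf random. A lower semicomputable function from $[0,1]$ to $[0,\infty]$ with finite integral is finite at every Martin-Löf random point. Lebesgue measure is written $|\cdot|$.

*Levels.* Give the halting programs $q$, by increasing stage, consecutive half-open intervals of length $2^{-l(q)}$. They fill $[0,\Omega)$. For $\alpha$ in the interval of $q$, put

$$\rho(\alpha)=\Omega_{\tau(q)}-\Omega_{\lceil l(q)/2\rceil}.$$

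Fix $u$ and let $\delta=2^{-u-4}$. The *level* $\lambda(\alpha)$ is the least $d\geqslant1$ with $\rho(\alpha)\geqslant\delta2^{-d}$. It is $\infty$ if there is no such $d$, or if $\alpha\notin[0,\Omega)$.

Since $\rho(\alpha)\leqslant\Omega-\Omega_{\lceil l(q)/2\rceil}$, only finitely many programs have level at most $d$. From $u$ and $d$, the oracle $H$ computes a bound on their lengths, and hence on their stages.

*Chains.* Two shifted dyadic grids are used, as is customary in harmonic analysis. Fix $\theta\in\{0,1/3\}$. Let $D_d(\beta)$ be the open interval between consecutive points of $\theta+2^{-d}\mathbb Z$ that contains $\beta$, if there is one. A *chain* of length $N$ for $\beta$ is a sequence $0=d_0<d_1<\dots<d_N$ such that for $1\leqslant j\leqslant N$

$$\big|\{\alpha\in D_{d_j}(\beta):d_{j-1}<\lambda(\alpha)\leqslant d_j\}\big|>\delta2^{-d_j}.\tag{12}$$

Let $N_u(\beta)$ be the supremum of the lengths of chains for $\beta$. This function is lower semicomputable, uniformly in $u$.

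Lowering $d_{j-1}$ can only enlarge the set in (12). So the *greedy* chain, in which each $d_j$ is as small as possible, has length $N_u(\beta)$, possibly infinite. Its first $j$ terms are the same for all points of $D_{d_j}(\beta)$.

To every interval $D=D_{d_j}(\beta)$ that occurs in a greedy chain, attach the set $Z_D\subseteq D$ in (12). These sets are pairwise disjoint. This is clear for disjoint intervals. If $D'\subsetneq D$, then $D$ precedes $D'$ in the same greedy chain, and their ranges of levels are disjoint. Hence

$$\int_0^1N_u(\beta)\,d\beta\leqslant\sum_D|D|\leqslant\delta^{-1}\sum_D|Z_D|\leqslant2^{u+4}.$$

So $\sum_uu^{-2}2^{-u}N_u$ has finite integral, and therefore $N_u(\Omega)\leqslant^*u^22^u$.

Given $u$, $\theta$ and $N=N_u(\Omega)$, the oracle $H$ finds a chain of length $N$ for $\Omega$. It then finds a stage $n_\theta$ such that $\Omega-\Omega_{n_\theta}<1/6$ and all programs of later stages have level above $d_N$. Thus

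$$K^H(n_\theta)\leqslant^+K(u,N)\leqslant u+O(\log u).$$

It remains to prove the inequality of the lemma for all $n\geqslant\max\{n_0,n_{1/3}\}$.

*Extending a chain.* Suppose that it fails for such an $n$, and let $\Delta=\Omega-\Omega_n$. The intervals of the programs counted in $\Lambda(n)$ lie in $[\Omega_n,\Omega)$ and have total length above $2^{-u}\Delta$. On these intervals $\rho(\alpha)\geqslant\alpha-\Omega_n$, because $\lceil l(q)/2\rceil\leqslant n$. Remove the points within $2^{-u-1}\Delta$ of $\Omega_n$. The remaining set $Z$ satisfies

$$|Z|>2^{-u-1}\Delta,\qquad\rho\geqslant2^{-u-1}\Delta\ \text{ on }Z.$$

Choose $d\geqslant1$ with $2^{-d}/6\leqslant\Delta<2^{-d}/3$. The two grids of mesh $2^{-d}$ are at distance at least $2^{-d}/3$ from each other. So $[\Omega_n,\Omega]\subseteq D_d(\Omega)$ for one of them.

Now $2^{-u-1}\Delta>\delta2^{-d}$. Hence $|Z|>\delta2^{-d}$, and $\lambda\leqslant d$ on $Z$. Since $n\geqslant n_\theta$, also $\lambda>d_N$ on $Z$. So $d>d_N$, and $d$ extends a chain of maximal length for $\Omega$. This is a contradiction. □
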